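\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\oPen}{\overline{\Pen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Oracle Inequality\\ for the Nested Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nested Block Model (NBM) of Noroozi and Pensky contains the stochastic, the degree corrected
and the popularity adjusted block models. The main result about it is an oracle inequality for the
penalized least squares estimator, which was proved by constructing nets and applying a peeling
argument. We give a short proof that needs neither. It rests on two facts: the difference of two
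NBM matrices with the same communities is an orthogonal sum of four matrices of a similar form, and
the correlation of the noise with all such matrices is controlled by one Gaussian integral.
The same argument gives the second theorem of Noroozi and Pensky. It also removes the factor $\ln n$
from the penalty, which they suggested might be possible.

\vspace{2mm}
\noindent
{\bf AMS (2020) Subject Classification}: Primary: 62H12, 62H30. Secondary: 05C80
\end{abstract}


\section{Introduction}
\label{sec:intro}

Let $A$ be the adjacency matrix of a simple random graph on $n \geq 2$ nodes. Its entries $A_{i,j}$,
$i<j$, are independent Bernoulli variables with means $(P_*)_{i,j}$, where $P_* \in [0,1]^{n \times n}$
is an unknown symmetric matrix. We wish to estimate $P_*$ in the Frobenius norm.

Block models make this possible by grouping the nodes into communities. In the Stochastic Block Model
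(SBM), the probability of an edge depends only on the communities of its endpoints. The Degree
Corrected Block Model (DCBM) of \citet{KN} adds one weight per node, and the Popularity Adjusted Block
Model (PABM) of \citet{SC} adds one weight per node and community. Least squares estimation was
analyzed by \citet{GLZ} and \citet{KTV} for the SBM, by \citet{KLTZ} for a general class of structured
matrices, and by \citet{NRP} for the PABM.

\citet{NP} embedded the three models into the Nested Block Model (NBM). Their main result, Theorem~1,
is an oracle inequality for a penalized least squares estimator over the whole family. Its proof builds
a net for non-symmetric DCBMs, combines such nets into a net for the NBM, splits the range of the error
into dyadic shells, and applies Bernstein's inequality on each shell in two separate regimes. Their
Theorem~2 treats an estimator based on rank one approximations. It has a separate proof, which imports
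operator norm bounds from \citet{NRP}. We know of no other proof of either theorem.

The purpose of this note is to prove both theorems by one short argument with no discretization.
The only concentration result that we quote is Hoeffding's lemma.

Several of the ideas are borrowed. The Gaussian shift in Lemma~\ref{lem:noise} is the PAC-Bayesian
device that \citet{CG} used for bilinear forms, and that was developed for matrices and tensors by
\citet{Zh} and \citet{AA}; our computation is closest to the last of these papers.
Lemma~\ref{lem:four} is a blockwise form of the familiar splitting of a matrix along the row and column
spaces of another one (see, e.g., \citealp{RFP}). Passing through a non-random approximation attached
to each partition follows \citet{GLZ} and \citet{KTV}, and this step also appears in the proof of
Theorem~2 of \citet{NP}. The weighted union bound is standard in model selection \citep{BBM}.
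What we add is the observation that the splitting respects the sharing of weights between the blocks of
the NBM. This reduces the oracle inequality to a bound on a trilinear form.


\section{The Nested Block Model (NBM)}
\label{sec:model}

Let $1 \leq L \leq K \leq n$. A {\it clustering of size $(K,L)$} is a pair of functions
\[
z: \{1,\ldots,n\} \to \{1,\ldots,K\}, \qquad c: \{1,\ldots,K\} \to \{1,\ldots,L\},
\]
which assign nodes to communities and communities to meta-communities. Let $n_k$ be the size of
community $k$. For an $n \times n$ matrix $S$, let $S^{(k,m)}$ be the block with rows in community $k$
and columns in community $m$. Empty communities, if one allows them, have no blocks and are skipped in
all formulas.

The class $\Im(n,K,L)$ consists of the matrices $P \in [0,1]^{n \times n}$ such that, for some
clustering $(z,c)$ of size $(K,L)$,
\begin{equation} \label{eq:NBM}
P^{(k,m)} = B_{k,m}\, h^{(k,c(m))} \big(h^{(m,c(k))}\big)^T, \qquad k,m = 1,\ldots,K.
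\end{equation}
Here $B \in [0,1]^{K \times K}$, and each $h^{(k,l)} \in \RR_+^{n_k}$, $l = 1,\ldots,L$, has entries
that sum to $n_k$. The choices $L=1$ and $L=K$ give the DCBM and the PABM. \citet{NP} reorder the nodes
to make the blocks contiguous. Reordering preserves the Frobenius norm, so we keep the original order.


\section{Optimization procedures and estimation errors}
\label{sec:results}

The penalized least squares estimator is any solution of
\begin{equation} \label{eq:opt1}
(\hat P, \hat K, \hat L) \in \underset{K,\, L,\ P \in \Im(n,K,L)}{\mathrm{argmin}}
\left\{ \|A - P\|_F^2 + \Pen(K,L) \right\}.
\end{equation}
We measure the complexity of $\Im(n,K,L)$ by
\[
d(K,L) = nL + K^2 + n \ln K .
\]

\begin{theorem} \label{th:main}
Let $\hat P$ solve \eqref{eq:opt1} with a penalty such that $\Pen(K,L) \geq 1800\, d(K,L)$ for all
$K$ and $L$. Then, for any $K$, $L$ and $P \in \Im(n,K,L)$,
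\begin{align*}
& \PP \left\{ \|\hat P - P_*\|_F^2 \leq 3 \big[ \|P - P_*\|_F^2 + \Pen(K,L) \big] \right\}
  \geq 1 - e^{-n}, \\
& \EE \|\hat P - P_*\|_F^2 \leq 3 \big[ \|P - P_*\|_F^2 + \Pen(K,L) \big].
\end{align*}
\end{theorem}

\begin{remark} {\bf Comparison with the original statement.\ }
{\rm Theorem~1 of \citet{NP} concerns the penalty $C_1 (nL + K^2) \ln n + C_2\, n \ln K$ with suitable
absolute constants. This penalty meets our condition whenever $C_1 \geq 2600$ and $C_2 \geq 1800$. So
does the explicit penalty chosen in their proof, which exceeds $6018\, d(K,L)$. Their bounds have the
same factor 3, with failure probability $(n^2 \log_2 n + 1) e^{-n/32}$ and an extra term
$n^5 e^{-n/32}$ in expectation. Hence Theorem~\ref{th:main} implies their theorem in full. Their
identifiability Assumptions A1 and A2 are not needed.}
\end{remark}

The second estimator drops some of the constraints in \eqref{eq:NBM}. Let $\mathcal{R}(n,K,L)$ be the
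set of real $n \times n$ matrices such that, for some clustering of size $(K,L)$, every sub-matrix
formed by the rows of one meta-community and the columns of one community has rank at most one. By
\eqref{eq:NBM}, this set contains $\Im(n,K,L)$. Let
\begin{equation} \label{eq:opt2}
(\hat P, \hat K, \hat L) \in \underset{K,\, L,\ P \in \mathcal{R}(n,K,L)}{\mathrm{argmin}}
\left\{ \|A - P\|_F^2 + \oPen(K,L) \right\}.
\end{equation}
For a given clustering, the minimizer replaces each of those sub-matrices of $A$ by its best rank one
approximation. Thus, \eqref{eq:opt2} is the second estimator of \citet{NP}.

\begin{theorem} \label{th:rank}
Let $P_* \in \Im(n,K_*,L_*)$, and let $\hat P$ solve \eqref{eq:opt2} with a penalty such that
$\oPen(K,L) \geq 1800\, d(K,K)$ for all $K$ and $L$. Then, for any $t>0$,
\begin{align*}
& \PP \left\{ \|\hat P - P_*\|_F^2 \leq 2\, \oPen(K_*,L_*) + 1200\, t \right\} \geq 1 - e^{-t}, \\
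& \EE \|\hat P - P_*\|_F^2 \leq 2\, \oPen(K_*,L_*) + 1200 .
\end{align*}
\end{theorem}

\noindent
The penalty $\Psi_1 nK + \Psi_2 K^2 \ln n + \Psi_3\, n \ln K$ of \citet{NP} meets this condition when
$\Psi_1, \Psi_3 \geq 1800$ and $\Psi_2 \geq 2600$. Their Theorem~2 follows, with $\tilde C = 1200$.


\section{Discussion}
\label{sec:discussion}

The nets in the original proof approximate every matrix of the model to a fixed accuracy, which costs
a multiple of $\ln n$ per parameter. Lemma~\ref{lem:four} makes such an approximation unnecessary. It
shows that the difference of two matrices of the model, however small, is a sum of four structured
matrices with no cancellation among them. One then needs to control the noise only in the directions of
those matrices, and this question does not depend on scale. Lemma~\ref{lem:noise} answers it at a
constant cost per parameter. For this reason the nets, the peeling and the logarithm disappear
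together, and Theorem~\ref{th:rank} becomes the case $L=K$ of the same computation.

We have not tried to optimize the constants. As in \citet{NP}, the bounds concern exact minimizers,
and they do not improve when the network is sparse.


\section{Proofs}
\label{sec:proofs}

Let $\Xi = A - P_*$ and $\langle X, Y \rangle = \mathrm{Tr}(X^T Y)$. We write $\|\cdot\|$ for both the
Frobenius and the Euclidean norm.

We first enlarge the model by giving rows and columns separate, unconstrained weights. Fix a clustering
$(z,c)$ of size $(K,L)$. Let $\theta = (B,u,v)$ consist of a real $K \times K$ matrix $B$ and vectors
$u^{(k,l)}, v^{(k,l)} \in \RR^{n_k}$, $k \leq K$, $l \leq L$. Let $T(\theta)$ be the matrix with blocks
\begin{equation} \label{eq:T}
T(\theta)^{(k,m)} = \frac{B_{k,m}}{\sqrt{n_k n_m}}\; u^{(k,c(m))} \big( v^{(m,c(k))} \big)^T ,
\end{equation}
and let $\calS(z,c)$ be the set of all such matrices. This set is invariant under scaling and contains
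the matrices \eqref{eq:NBM}. By moving scalar factors (possibly zero) into $B$, one can write any
$S \in \calS(z,c)$ as $T(B,u,v)$ with
\begin{equation} \label{eq:normal}
\|u^{(k,l)}\|^2 = \|v^{(k,l)}\|^2 = n_k \ \text{ for all } k,l, \qquad \text{so that} \quad \|B\| = \|S\| .
\end{equation}
In particular, a bounded sequence in $\calS(z,c)$ has bounded parameters, so $\calS(z,c)$ is closed.
The two lemmas used below are proved in Section~\ref{sec:suppl}.


\subsection{Proof of Theorem~\ref{th:main}}

Fix $P$ and $t>0$. For each clustering $(z,c)$, of any size $(K',L')$, choose a point $P_{z,c}$ of
$\calS(z,c)$ nearest to $P$, and put $y = y(K',L') = \sqrt{18\, d(K',L') + 6t}$. Let $\Omega_t$ be the
event that, for all clusterings,
\begin{equation} \label{eq:event}
\langle \Xi, G \rangle \leq y\, \|G\| \qquad \text{for all } G \in \calS(z,c) \cup \{P_{z,c} - P\}.
\end{equation}
The matrix $P_{z,c} - P$ is not random, and $n + nL' + K'^2 \leq 2 d(K',L')$. By
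Lemma~\ref{lem:noise}, a given clustering therefore violates \eqref{eq:event} with probability at most
$2 e^{-d(K',L') - t}$. Since $\ln L' \leq K'-1$, the number of clusterings of size $(K',L')$ is at most
$(K')^n (L')^{K'} \leq e^{d(K',L') - K' - L'}$. Hence,
\[
\PP(\Omega_t^c) \leq 2 e^{-t} \sum_{K',L' \geq 1} e^{-K'-L'} = \frac{2 e^{-t}}{(e-1)^2} \leq e^{-t}.
\]

Suppose that $\Omega_t$ occurs, and let $S \in \calS(z,c)$. The choice of $P_{z,c}$ gives
$\|P_{z,c} - P\| \leq \|S - P\|$, and hence $\|S - P_{z,c}\| \leq 2 \|S - P\|$. Apply \eqref{eq:event}
to the four parts of $S - P_{z,c}$ provided by Lemma~\ref{lem:four}, and to $P_{z,c} - P$. This gives
\[
\langle \Xi, S - P \rangle \leq 2y\, \|S - P_{z,c}\| + y\, \|P_{z,c} - P\| \leq 5y\, \|S - P\| .
\]
Put $a = \|S - P_*\|$ and $b = \|P - P_*\|$, so that $\|S - P\| \leq a + b$. Expanding the squares,
we get
\begin{align*}
a^2 - b^2 - \|A - S\|^2 + \|A - P\|^2 & = 2 \langle \Xi, S - P \rangle \\
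& \leq 10\, y\, (a+b) \leq \tfrac12 (a^2 + b^2) + 100\, y^2 .
\end{align*}
Thus, on $\Omega_t$, for every clustering $(z,c)$ of any size $(K',L')$ and every $S \in \calS(z,c)$,
\begin{equation} \label{eq:uniform}
\begin{aligned}
\|S - P_*\|^2 \leq {} & 3 \|P - P_*\|^2 + 1200\, t \\
& + 2 \big[ \|A - S\|^2 + 1800\, d(K',L') - \|A - P\|^2 \big] .
\end{aligned}
\end{equation}

Take $S = \hat P$ and $(K',L') = (\hat K, \hat L)$. By \eqref{eq:opt1} and the condition on the
penalty, the bracket in \eqref{eq:uniform} is at most $\Pen(K,L)$. Therefore, for every $t>0$,
\[
\PP \left\{ \|\hat P - P_*\|^2 > 3 \|P - P_*\|^2 + 2\, \Pen(K,L) + 1200\, t \right\} \leq e^{-t}.
\]
Since $\Pen(K,L) \geq 1200\, n$, the first claim follows by setting $t=n$, and the second by
integrating over $t$. \qed


\subsection{Proof of Theorem~\ref{th:rank}}

Let $\hat z$ be the community assignment of $\hat P$. Every block $\hat P^{(k,m)}$ has rank at most
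one. Hence $\hat P \in \calS(\hat z, \mathrm{id})$, where the clustering $(\hat z, \mathrm{id})$ has
size $(\hat K, \hat K)$ and gives each block in \eqref{eq:T} its own pair of vectors. Apply
\eqref{eq:uniform} with $S = \hat P$ and $P = P_*$. Since $P_* \in \mathcal{R}(n,K_*,L_*)$, the bracket
is at most $\oPen(K_*,L_*)$ by \eqref{eq:opt2}. This proves the first claim, and integration over $t$
gives the second. \qed


\subsection{Supplementary statements and their proofs}
\label{sec:suppl}

In both lemmas, $(z,c)$ is a fixed clustering of size $(K,L)$ and $\calS = \calS(z,c)$.

\begin{lemma} \label{lem:four}
If $S, S_0 \in \calS$, then $S - S_0 = G_1 + G_2 + G_3 + G_4$ with pairwise orthogonal
$G_i \in \calS$. Consequently, $\sum_i \|G_i\| \leq 2 \|S - S_0\|$.
\end{lemma}

\noindent{\bf Proof.}
Let $S = T(B,u,v)$ and $S_0 = T(B^0,u_0,v_0)$. For every $k$ and $l$, write
\[
u^{(k,l)} = \alpha_{k,l}\, u_0^{(k,l)} + u_1^{(k,l)}, \qquad
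v^{(k,l)} = \beta_{k,l}\, v_0^{(k,l)} + v_1^{(k,l)},
\]
with $u_1^{(k,l)} \perp u_0^{(k,l)}$ and $v_1^{(k,l)} \perp v_0^{(k,l)}$. Substitution into
\eqref{eq:T} gives
\[
S - S_0 = T(B^1,u_0,v_0) + T(B^2,u_0,v_1) + T(B^3,u_1,v_0) + T(B,u_1,v_1),
\]
where, with $\alpha = \alpha_{k,c(m)}$ and $\beta = \beta_{m,c(k)}$,
\[
B^1_{k,m} = \alpha \beta B_{k,m} - B^0_{k,m}, \qquad B^2_{k,m} = \alpha B_{k,m}, \qquad
B^3_{k,m} = \beta B_{k,m}.
\]
The four matrices are orthogonal in every block, because
$\langle p q^T, r s^T \rangle = (p^T r)(q^T s)$ for vectors $p,q,r,s$. The last claim follows from the
Cauchy--Schwarz inequality. \qed

\begin{lemma} \label{lem:noise}
For any non-random $G_0 \in \RR^{n \times n}$ and any $y>0$,
\[
\PP \big\{ \langle \Xi, G \rangle > y \|G\| \ \text{ for some } G \in \calS \cup \{G_0\} \big\}
\leq 2 \exp \big( n + nL + K^2 - y^2/6 \big).
\]
\end{lemma}

\noindent{\bf Proof.}
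Hoeffding's lemma \citep{Ho} states that $\EE e^{s \xi} \leq e^{s^2/8}$ for all real $s$, if $\xi$ has
mean zero and takes values in an interval of length one. Apply it to the independent variables
$\Xi_{i,j}$, $i<j$, with $s = G_{i,j} + G_{j,i}$, and note that
$s^2/8 \leq (G_{i,j}^2 + G_{j,i}^2)/4$. On the diagonal, use
$\Xi_{i,i} G_{i,i} \leq |G_{i,i}| \leq 1 + G_{i,i}^2/4$. For every non-random matrix $G$, this yields
\begin{equation} \label{eq:Hoeffding}
\EE \exp \big( \langle \Xi, G \rangle - \|G\|^2/4 \big) \leq e^n .
\end{equation}
If $G_0 \neq 0$, then \eqref{eq:Hoeffding} with $G = 2y\, G_0/\|G_0\|$ and Markov's inequality give
$\PP \{ \langle \Xi, G_0 \rangle > y \|G_0\| \} \leq e^{n - y^2}$. If $G_0 = 0$, this event is empty.

To treat $\calS$, let $g$ be a standard Gaussian vector in the space of parameters $\theta$,
independent of $A$, and let $\EE_g$ denote the expectation over $g$ alone. Define
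\[
F(\theta) = \langle \Xi, T(\theta) \rangle - \|T(\theta)\|^2/4, \qquad W = \EE_g\, e^{F(g)} .
\]
By \eqref{eq:Hoeffding} and Fubini's theorem, $\EE W \leq e^n$. For every $\theta$, a shift of the
Gaussian integral and Jensen's inequality give
\begin{equation} \label{eq:shift}
\ln W = \ln \EE_g\, e^{F(\theta + g) - \langle \theta, g \rangle - \|\theta\|^2/2}
\geq \EE_g F(\theta + g) - \|\theta\|^2/2 .
\end{equation}
Let $G = T(\theta) \in \calS$, with $\theta = (B,u,v)$ normalized as in \eqref{eq:normal}. Then
$\|\theta\|^2 = \|G\|^2 + 2nL$. In each block of $T(\theta + g)$ the three factors are independent, and
the perturbation raises the expected squared norm of $u^{(k,l)}$ and of $v^{(k,l)}$ from $n_k$ to
$2 n_k$. Therefore,
\[
\EE_g\, T(\theta + g) = G, \qquad
\EE_g \|T(\theta + g)\|^2 = 4 \sum_{k,m} (B_{k,m}^2 + 1) \leq 4 \|G\|^2 + 4K^2 .
\]
Substituting into \eqref{eq:shift}, we obtain, for every realization of $A$,
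\begin{equation} \label{eq:sup}
\ln W \geq \langle \Xi, G \rangle - \tfrac32 \|G\|^2 - nL - K^2 \qquad \text{for all } G \in \calS .
\end{equation}
If $\langle \Xi, G \rangle > y \|G\|$ for some $G \in \calS$, rescale $G$ to have norm $y/3$. Then
\eqref{eq:sup} gives $\ln W > y^2/6 - nL - K^2$. By Markov's inequality, this has probability at most
$\exp(n + nL + K^2 - y^2/6)$. Adding the bound for $G_0$ completes the proof. \qed


\end{document}
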